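# Content-Style Learning from Heterogeneous Unaligned Domains: Necessary and Sufficient Conditions for Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

When can content and style be recovered from domains whose samples are never paired? Shrestha and Fu (2025) proposed sparse latent distribution matching for this task. They left open the questions of necessary conditions, of domains with different generators, and of discrete data. We answer all three for signals modeled as stationary random fields. Each domain may have its own alphabet and its own invertible nonlinear generator, with a finite but unknown receptive field.

For discrete signals, content and style are identifiable *if and only if* three conditions hold. The latent fields have no *synonyms*, meaning distinct patterns whose odds are the same in every context. The styles have no common independent component. No style shares such a component with the content. Two domains suffice, and no latent size needs to be known. The same conditions suffice for continuous signals, where an $\ell_0$ penalty recovers the style dimension.

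We then remove the receptive field. Under measurable versions of the conditions, identifiability holds among all shift-equivariant encoders that turn finite edits into finite edits in both directions. Our conditions hold after an arbitrarily weak perturbation of any finite-range sequence model. In contrast, the domain variability assumption of earlier nonlinear results cannot hold for finitely many domains.

## 1 Introduction

Two collections of documents may discuss the same matters in different manners. What the collections share is called content, and what is particular to each is called style. Translation and controlled generation require separating the two. A separation can be trusted only if it is *identifiable*, that is, determined by the data distributions.

With paired samples, identifiability is well understood (von Kügelgen et al., 2021; Lyu et al., 2022). Without pairs, there are results for linear mixtures (Sturma et al., 2023; Timilsina et al., 2024) and for one smooth generator shared by all domains (Kong et al., 2022; Xie et al., 2023; Shrestha and Fu, 2025; Timilsina et al., 2026). Shrestha and Fu also address unknown latent dimensions, by asking for the smallest style code.

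**Challenges.** First, these nonlinear results compare the probabilities that different domains assign to the same set. Such comparisons are unavailable when the domains occupy different spaces. Second, the results concern smooth maps, which excludes text. Third, they give no necessary conditions, and their common sufficient condition is unsatisfiable for finitely many domains (Sec. 2).

**Contributions.** We use the fact that text, audio and images consist of parts, and that a part can be recognized by how it interacts with its context.

*(i) An Exact Characterization.* For discrete signals and generators with finite receptive fields, we give necessary and sufficient conditions for identifiability (Theorem 3.3). The conditions also suffice for continuous signals of unknown latent dimensions.

*(ii) Identifiability under Unbounded Context.* We prove identifiability for discrete generators and encoders that are merely measurable and may consult the entire signal, provided that they preserve finite edits (Theorem 3.4).

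*(iii) Exact Recovery from Inexact Fits.* With a shared generator, recovery remains exact under an explicit amount of fitting error (Theorem 4.1).

**Notation.** Sites lie in $\mathbb Z^D$, with $D=1$ for sequences and $D=2$ for images. We write $B_r=\{-r,\dots,r\}^D$, and $x_I$ for the restriction of $x$ to $I$. We write $x\sim x'$ if $x$ and $x'$ differ at finitely many sites. Finally, $\operatorname{osc}F=\sup F-\inf F$.

## 2 Background

**Content-Style Modeling.** We observe the laws of
$$x^{(n)}=g_n(c,s^{(n)}),\qquad n=1,\dots,N,\quad N\ge2.\tag{1}$$
The content $c$ has the same law in all domains and is independent of the style $s^{(n)}$. The nonlinear works above take $g_n=g$, a smooth injective map on a finite-dimensional space $\mathcal C\times\mathcal S$.

**The Domain Variability Gap.** Those works assume that every set of positive probability, other than the sets $\mathcal B\times\mathcal S$, has different probabilities in some two domains (Shrestha and Fu, 2025, Assumption 3.2). But for finitely many atomless style laws, the convexity theorem of Lyapunov (1940) gives a set $E\subset\mathcal S$ of probability $1/2$ under each. Then $\mathcal C\times E$ violates the assumption.

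No other condition on the styles can repair this. If $c\sim\mathcal N(0,I_2)$, rotate $c$ by a style-dependent angle. The result is independent of the style and has the same law in every domain. This is the ambiguity of Hyvärinen and Pajunen (1999), and some further structure is needed to exclude it.

**Signals and Generators.** A *field* is a random array $(x_j)_{j\in\mathbb Z^D}$ with shift-invariant law and values in a compact subset of a Euclidean space. A *code of radius $r$* is a map on the support of a field that commutes with shifts, and whose output at the origin is a continuous function of the input on $B_r$. Convolutional and sliding-window networks are examples. A *recoding* is an injective code whose inverse is a code.

We write $x\cong y$ if a recoding carries the law of $x$ to that of $y$, and $y\times z$ for an independent pair. A field $y$ is a *component* of $x$ if $x\cong y\times z$ for some $z$. It is *trivial* if it is almost surely constant.

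In the *discrete case*, all fields take finitely many values, and each true latent alphabet has at least two symbols. In the *continuous case*, each true latent alphabet is a cube $[0,1]^d$, with its own $d\ge1$.

A field on such an alphabet $A$ is *regular* if, for each finite $I$, the law of $x_I$ given the other sites has a density $\rho_I(x)$ that is positive and continuous on $A^{\mathbb Z^D}$. Densities are relative to the uniform law. Gibbs fields with continuous, absolutely summable interactions are regular (Georgii, 2011). A regular field has full support. For $x\sim x'$, its *log-odds* are
$$L(x,x')=\log\rho_I(x')-\log\rho_I(x),$$
where $I$ is any finite set containing the differences. They satisfy $L(x,x')+L(x',x'')=L(x,x'')$.

## 3 Main Result

**Assumption 3.1.** In (1), $c$ and $s^{(n)}$ are independent regular fields, and each $g_n$ is a recoding.

We study the criterion of Shrestha and Fu, with one encoder for each domain. Write $f_n(x^{(n)})=(\hat c^{(n)},\hat s^{(n)})$ and consider
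$$\begin{aligned}\underset{f_1,\dots,f_N\ \text{recodings}}{\text{minimize}}\quad&\sum_{n=1}^N\operatorname{size}(\hat s^{(n)})\\ \text{subject to}\quad&\hat c^{(1)},\dots,\hat c^{(N)}\text{ have the same law},\\&\hat c^{(n)}\text{ and }\hat s^{(n)}\text{ are independent for each }n.\end{aligned}\tag{2}$$
The size is the entropy rate in the discrete case. In the continuous case it is $\mathbb E\|\hat s^{(n)}_0\|_0$, the expected number of nonzero channels at one site. The radii, alphabets and dimensions of the encoders are unrestricted.

Content and style are *identifiable* if (2) has a solution and every solution satisfies
$$\hat c^{(n)}=\gamma_n(c),\qquad \hat s^{(n)}=\delta_n(s^{(n)})$$
for injective maps $\gamma_n,\delta_n$.

Let $u\ne u'$ be patterns on a finite set $I$, and let $\omega$ range over contexts on $I^c$. The *contrast* of $u$ and $u'$ is $\operatorname{osc}_\omega L(u\omega,u'\omega)$. They are *synonyms* if their contrast is zero. Our conditions are as follows.

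- **(C1)** None of $c,s^{(1)},\dots,s^{(N)}$ has synonyms.
- **(C2)** No nontrivial field is a component of all the styles.
- **(C3)** No nontrivial field is a component of both $c$ and some $s^{(n)}$.

### 3.1 Warm Up: Independence Forces a Common Refinement

We first consider a single domain.

**Theorem 3.2 (Common Refinement).** *Let $c,s$ be independent regular fields without synonyms. Let $(y,z)$ be a recoding of $(c,s)$ with $y$ and $z$ independent. Then there are recodings $c\mapsto(a,b)$ and $s\mapsto(a',b')$, into four independent fields, such that $y$ is a recoding of $(a,a')$ and $z$ is a recoding of $(b,b')$.*

The proof is in Appendix B. An encoder with independent outputs can thus only redistribute whole components. It cannot let the style alter the representation of the content, as the rotation in Sec. 2 does.

### 3.2 Necessary and Sufficient Conditions

**Theorem 3.3 (Characterization of Identifiability).** *Suppose that Assumption 3.1 holds.*

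*(a) In the discrete case, content and style are identifiable if and only if (C1)–(C3) hold.*

*(b) In the continuous case, require $g_n$, $f_n$ and their inverses to have Lipschitz local rules. If (C1)–(C3) hold, then content and style are identifiable. At every solution, $\mathbb E\|\hat s_0^{(n)}\|_0$ equals the true style dimension of domain $n$.*

The proof is in Appendix C. The conditions do not involve the generators, and the domains need not overlap. Each condition excludes one failure:

- Synonyms let an encoder hide one latent field in its choice of wording for the other.
- A component of all the styles is mistaken for content.
- A component present in both content and style can be exchanged between them.

Every finite-range Markov field has synonyms, namely two large patterns that differ only at their center. Discrete $n$-gram content is therefore never identifiable against encoders of unrestricted radius.

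Translating from domain $m$ to domain $n$ through a solution replaces $c$ by $\gamma_n^{-1}\gamma_m(c)$. This map is a law-preserving recoding of $c$, an ambiguity that unpaired data cannot resolve. Sec. 6 gives models in which it must be a shift.

### 3.3 Identifiability without a Receptive Field

For discrete fields, call a measurable shift-equivariant map $h$ *edit-preserving* if, on a set of probability one, it is injective and
$$x\sim x'\iff h(x)\sim h(x').$$
An output symbol may depend on the entire input, and the effect of an edit need not have a bounded size or a finite moment. By Borel–Cantelli, the class contains invertible codes with data-dependent windows whose radii, in both directions, have a finite $D$th moment.

Components must be understood in the matching sense. An *edit system* is a standard probability space with a measure-preserving $\mathbb Z^D$-action and an invariant Borel equivalence relation $\sim$. The classes must be countable, and the union of the classes meeting any null set must be null. Products carry the product relation. Isomorphisms preserve all this structure outside null sets. Every discrete field defines an edit system (Appendix D.1), and a component now means a direct factor of that system.

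**Theorem 3.4 (Identifiability under Unbounded Context).** *In the discrete case, let the $g_n$ in Assumption 3.1 and the $f_n$ in (2) be arbitrary edit-preserving maps. Suppose that:*

1. *each latent field is tail trivial, that is, events unaffected by finite edits have probability $0$ or $1$;*
2. *for each latent field and all patterns $u\ne u'$, the variable $L(u\omega,u'\omega)$ has no atoms when $\omega$ is drawn from that field;*
3. *(C2) and (C3) hold for edit systems.*

*Then content and style are identifiable, up to null sets.*

The proof is in Appendix D. It shows that any entanglement produces a group of edits along which the log-likelihood is exactly quadratic. This group contains arbitrarily cheap edits at a positive density of sites. Such edits would store more information per site than a finite alphabet can hold.

## 4 Implementation: Inexact Generative Models

In practice one fits a generative model whose latent fields are independent by construction, and the fit is imperfect. Consider the discrete case with a common style alphabet and $g_n=g$.

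A *fit* consists of an invertible decoder $f^{-1}$, one content law and $N$ style laws. Here $f$ is a recoding of the data space. We express the $N$ fitted laws in the coordinates $(c,s)$ and require them to be regular, with log-odds $\hat L_n$. Write $L_n$ for the true log-odds.

The fit is *$(r,\varepsilon)$-accurate* if the radii of $f\circ g$ and its inverse sum to at most $r$, and $|\hat L_n-L_n|\le\varepsilon$ on pairs that agree off $B_r$.

Let $\eta_{\rm C}$ be the least contrast of distinct content patterns on $B_{7r}$. With $u\ne u'$ ranging over style patterns on $B_{7r}$, let
$$\eta_{\rm S}=\min_{u\ne u'}\ \max_{m,n,\omega}\big|L_{s^{(m)}}(u\omega,u'\omega)-L_{s^{(n)}}(u\omega,u'\omega)\big|.$$
The condition $\eta_{\rm S}>0$ is a satisfiable form of domain variability.

**Theorem 4.1 (Exact Recovery).** *Let $0\le\varepsilon<\min(\eta_{\rm C}/8,\eta_{\rm S}/2)$. Every fit that minimizes the objective of (2) among $(r,\varepsilon)$-accurate fits identifies content and style exactly.*

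The proof is in Appendix E. Only patterns on $B_{7r}$ enter. The theorem can therefore apply to Markov fields whose memory is long compared with $r$.

## 5 Related Works

**Unaligned Multi-Domain Learning.** The closest work is Shrestha and Fu (2025), which supplies the criterion and the questions. Sturma et al. (2023) and Timilsina et al. (2024) allow different generators but require them to be linear. Timilsina et al. (2026) replace statistical independence by Jacobian orthogonality and retain domain variability. Shrestha et al. (2026) identify a translation from Jacobian sparsity and one aligned pair. Syrota et al. (2026) characterize identifiable alignment of representations that share a metric. Our results use neither pairs nor geometric constraints.

**Nonlinear ICA.** Dependence across time has been used to identify sources under instantaneous smooth mixing (Hyvärinen and Morioka, 2017; Schell and Oberhauser, 2023). We share with these works the use of interactions in a log-density.

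**Factorization and Symbolic Dynamics.** Several of our tools are classical.

- Encoding a product by a binary mixing operation is due to Chang, Jónsson and Tarski (1964).
- Our boundedness and short-vector arguments are modeled on unique decomposition for convex bodies (Gruber, 1970) and lattices (Kneser, 1954).
- Deducing a quadratic log-density from two independent splittings is the idea of the Darmois–Skitovich theorem (Kagan et al., 1973).
- Marker constructions go back to Hedlund (1969).
- Krieger (1983) and Schmidt (1984) used finite edits and their likelihood ratios as coding invariants.

Meyerovitch (2017) studies direct factorizations of shift spaces without a prescribed measure. We have not found Theorems 3.2 or D.2 in this literature.

## 6 Examples

**Proposition 6.1.** *Give each of the $N+1$ latent fields an arbitrary continuous, shift-invariant, finite-range interaction. Add the pair interaction*
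$$\kappa\,\langle x_i,x_j\rangle\,\|i-j\|_2^{-\alpha},$$
*where each field has its own $\kappa\ne0$ and $\alpha>D$, and no two exponents differ by an integer. Take any stationary Gibbs fields for these interactions.*

*(a) Conditions (C1)–(C3) hold.*

*(b) If the fields are discrete and tail trivial, the hypotheses of Theorem 3.4 hold.*

*(c) If the content alphabet is a subset of $\mathbb R$ without reflection symmetry, then every law-preserving recoding of $c$ is a shift.*

The proof is in Appendix F. Stationary Gibbs fields exist for these interactions. For $D=1$ and $\alpha>2$ they are unique, hence tail trivial (Georgii, 2011). Since $\kappa$ may be arbitrarily small, a weak long-range dependence makes any finite-range model identifiable from two domains. Under (c), the translation in Theorem 3.3 is also determined up to a shift.

## 7 Conclusion

We characterized when sparse latent distribution matching identifies content and style in discrete signals from heterogeneous domains. The decisive property is that context distinguishes every pair of latent patterns. Sufficiency extends to continuous signals of unknown dimensions and to discrete encoders with unbounded context.

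**Limitations.** Necessity is proved only for discrete codes of finite radius. We do not know whether atomlessness in Theorem 3.4 can be weakened to (C1). The model assumes stationarity and invertibility, and it does not cover a style that is constant across the signal. We give no efficient algorithm, sample bound or experiments, and the margins in Theorem 4.1 can be small.

---

# Supplementary Material

## A Preliminaries

**Lemma A.1.** *Let $\Theta$ recode one regular field onto another, with log-odds $L$ and $L'$. Let $\Theta$ and $\Theta^{-1}$ have radius $r$. If $x,\tilde x$ agree off $B_k$, then*
$$L(x,\tilde x)-L'(\Theta x,\Theta\tilde x)$$
*depends only on their restrictions to $B_{k+4r}$. In the discrete case it is zero.*

*Proof.* Put $x'=\Theta x$, $I=B_{k+2r}$, $G=B_{k+4r}\setminus B_k$ and $G'=B_{k+3r}\setminus B_{k+r}$. Reweight the law of $x$ by $1/\rho'_I(\Theta x)$ to obtain a probability $\nu$. Under $\nu$, the variables $x'_I$ and $x'_{I^c}$ are independent, and they remain so given $x'_{G'}$.

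Given $x'_{G'}$, the variable $x_I$ is a function of $x'_I$, and $x_{I^c}$ is a function of $x'_{I^c}$. They are therefore conditionally independent. This persists after further conditioning on $x_{G\cap I}$ and $x_{G\setminus I}$. Since $x_G$ determines $x'_{G'}$, the variables $x_{B_k}$ and $x_{B_{k+4r}^c}$ are independent given $x_G$.

The $\nu$-density $\pi(x)$ of $x_{B_k}$ given all other sites is proportional to $\rho_{B_k}(x)/\rho'_I(\Theta x)$, and it is continuous. It equals a function of $x_{B_{k+4r}}$ almost everywhere. The measure $\nu$ is equivalent to a full-support product measure across $B_{k+4r}$ and its complement, so this holds everywhere. The displayed difference equals $\log\pi(\tilde x)-\log\pi(x)$.

In the discrete case, take a small cylinder $E\ni x$ and its image $\tilde E$ under the replacement $x\to\tilde x$. Then $\Theta\tilde E$ is the image of $\Theta E$ under the replacement $\Theta x\to\Theta\tilde x$. As $E$ shrinks, $\mathbb P(\tilde E)/\mathbb P(E)$ tends to both $e^{L(x,\tilde x)}$ and $e^{L'(\Theta x,\Theta\tilde x)}$. ∎

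**Lemma A.2.** *Let $c,s$ be independent regular fields, $b$ a code of $c$, and $z$ a recoding of $(b,s)$. In the continuous case, let these maps and the inverse recoding be Lipschitz. Then $\operatorname{size}(z)\ge\operatorname{size}(s)$, strictly if $b$ is nontrivial.*

*Proof.* Let $r$ bound all the radii, and put $G=(2r+1)\mathbb Z^D$.

In the discrete case, $\operatorname{size}(z)=\operatorname{size}(b)+\operatorname{size}(s)$. Suppose $b$ is nontrivial. Given $c$ off $j+B_r$, the symbol $b_j$ takes each of two values with probability bounded below. For $j\in G$, this conditioning determines all other $b_i$ with $i\in G$. The chain rule gives $\operatorname{size}(b)>0$.

In the continuous case, regard $F=z_{B_{k+r}}$ and $F'=(b,s)_{B_k}$ as Lipschitz functions of $(c,s)_{B_{k+3r}}$, which has a positive density. Almost everywhere, both are differentiable, and every coordinate of $F$ that vanishes has zero gradient. Also $\ker DF\subseteq\ker DF'$, because $F'$ is a Lipschitz function of $F$. With $d$ the style dimension,
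$$\|z_{B_{k+r}}\|_0\ge\operatorname{rank}DF\ge\operatorname{rank}DF'\ge d|B_k|+\#\{j\in G\cap B_k:\nabla b_j\ne0\}.$$
The last step uses that these gradients involve disjoint sets of variables. Take expectations and let $k\to\infty$:
$$\operatorname{size}(z)\ge d+(2r+1)^{-D}\,\mathbb P(\nabla b_0\ne0).$$
A nonconstant Lipschitz function on a cube has nonzero gradient on a set of positive measure. Finally, $\operatorname{size}(s)=d$. ∎

## B Proof of Theorem 3.2

**Proof Outline.** Suppose that the $y$-part of a style edit changes the content. We show that this change adds the same function of the distant context to the log-odds each time it is repeated. Local log-odds are bounded, so the function is constant. The change is thus a substitution of synonyms.

Write $x=(c,s)$ and $h(x)=(y(x),z(x))$. By independence and compactness, the range of $h$ is a product. We may therefore define
$$q(x,x')=h^{-1}\big(y(x),z(x')\big)$$
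for all $x,x'$. Let $r$ bound the sum of the radii of $h$ and $h^{-1}$, so that $q$ has radius $r$. We allow an error $\varepsilon$ for later use.

**Lemma B.1.** *Let $c,s$ be independent regular fields. Suppose that $y,z$ are independent under a regular law $\hat{\mathbb P}$ for $x$, with $|\hat L-L|\le\varepsilon$ on pairs that agree off $B_r$. If all distinct content patterns on $B_{7r}$ have contrast greater than $8\varepsilon$, then the content of $q(x,x')$ depends only on the contents of $x$ and $x'$.*

*Proof.* **Step 1.** Fix $x$. Call $u$ *inner* if it agrees with $x$ off $B_{2r}$. Call $v$ *outer* if it agrees with $x$ on $B_{7r}$ and has the style of $x$. Let $w*v$ equal $w$ on $B_{3r}$ and $v$ elsewhere. Put $v_1=q(v,x)$ and $v_2=q(x,v)$. Both agree with $x$ on $B_{6r}$, and
$$q(v_1,v_2)=v,\qquad q(v_2,v_1)=x.$$

The involution $\Sigma(\xi,\xi')=(q(\xi,\xi'),q(\xi',\xi))$ exchanges the $z$-parts of two samples, so it preserves $\hat{\mathbb P}\times\hat{\mathbb P}$. For inner $u,u'$, checking sites inside and outside $B_{3r}$ gives
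$$\Sigma(u*v_1,\ u'*v_2)=\big(q(u,u')*v,\ q(u',u)\big).$$
Let $\sigma$ overwrite the style at the origin with a fixed symbol. Apply Lemma A.1 to $\Sigma$ with $k=2r$, replacing $u$ by $\sigma u$. It shows that
$$\hat L\big(q(u,u')*v,\ q(\sigma u,u')*v\big)-\hat L\big(u*v_1,\ \sigma u*v_1\big)\tag{3}$$
does not depend on the outer configuration $v$.

**Step 2.** Let $F_w(v)$ be the content log-odds from $v$ to $w*v$. These functions are uniformly bounded, and $F_w$ depends only on the content of $w$. If $u$ has the style of $x$, then
$$\Delta(v)=L(u*v_1,\sigma u*v_1)$$
involves only styles and does not depend on $u$. Replace $\hat L$ by $L$ in (3). The style part of the first term is constant in $v$. Hence
$$\operatorname{osc}_v\big(F_{q(\sigma u,u')}-F_{q(u,u')}-\Delta\big)\le4\varepsilon.\tag{4}$$

Set $u_0=x$. Let $u_{k+1}$ have the content of $q(\sigma u_k,u_k)$ and the style of $x$. Every $u_k$ agrees with $x$ off $B_r$. Summing (4) with $u=u'=u_i$ over $i<k$ gives
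$$\operatorname{osc}(F_{u_k}-F_{u_0}-k\Delta)\le4k\varepsilon.$$
Dividing by $k\to\infty$ yields $\operatorname{osc}\Delta\le4\varepsilon$.

**Step 3.** By (4), the content patterns of $q(\sigma x,u')$ and $q(x,u')$ on $B_{7r}$ have contrast at most $8\varepsilon$. They are therefore equal.

For arbitrary $x'$, the configurations $q(\sigma x,x')$ and $q(x,x')$ agree off $B_r$. On $B_r$ they involve only $x'_{B_{2r}}$, so we may replace $x'$ by an inner configuration. Thus changing one style symbol of $x$ never changes the content of $q(x,x')$. By locality, that content does not depend on the style of $x$. Exchanging $y$ and $z$ gives the claim for $x'$. ∎

*Proof of Theorem 3.2.* Apply the lemma with $\varepsilon=0$, to $c$ and then to $s$. It gives
$$q\big((c,s),(\tilde c,\tilde s)\big)=\big(q_{\rm C}(c,\tilde c),\ q_{\rm S}(s,\tilde s)\big).$$
Fix a constant configuration $o$, and write
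$$q(x,o)=(a(c),a'(s)),\qquad q(o,x)=(b(c),b'(s)).\tag{5}$$
These are recodings of $y$ and $z$ respectively, so they are independent. Together with the independence of $c$ and $s$, this makes the four fields independent. Finally, $q(q(x,o),q(o,x))=x$ gives $c=q_{\rm C}(a,b)$ and $s=q_{\rm S}(a',b')$. ∎

## C Proof of Theorem 3.3

### C.1 Sufficiency

Take a feasible point, with learned content $y$ and learned styles $z_n$. Theorem 3.2 in domain $n$ gives
$$c\cong a_n\times b_n,\qquad s^{(n)}\cong a'_n\times b'_n,\qquad y\cong a_n\times a'_n.$$
The law of $y$ is shared. For every $m$, therefore,
$$c\times s^{(m)}\cong a'_n\times(a_n\times z_m).$$
Apply Theorem 3.2 to this splitting. It gives $a'_n\cong e\times e'$, where $e$ is a component of $c$ and $e'$ is a component of $s^{(m)}$.

Since $e$ is also a component of $s^{(n)}$, it is trivial by (C3). Thus $a'_n$ is a component of every style, and it is trivial by (C2).

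Consequently $y$ is a recoding of $a_n(c)$, and $z_n$ is a recoding of $(b_n(c),s^{(n)})$. By (5), all these maps are Lipschitz in case (b). Lemma A.2 gives $\operatorname{size}(z_n)\ge\operatorname{size}(s^{(n)})$, strictly unless $b_n$ is trivial.

The encoders $g_n^{-1}$ attain equality, so they are optimal. At every solution, all $b_n$ are therefore trivial. Then $y$ is a recoding of $c$, and $z_n$ is a recoding of $s^{(n)}$. ∎

### C.2 Necessity

Suppose that content and style are identifiable in the discrete case. Then the optimal value is $\sum_n\operatorname{size}(s^{(n)})$. Composing the encoders $g_n^{-1}$ with law-preserving recodings of $(c,s^{(n)})$ therefore gives a solution.

**If (C2) fails,** move the common component from the styles into the content. This is feasible. It lowers the objective, since the component has positive entropy by the proof of Lemma A.2.

**If (C3) fails,** exchange the two copies of the shared component in the affected domain. The new content is not a function of $c$.

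**If (C1) fails,** suppose that $c$ has synonyms $u,u'$. The case of a style is symmetric. Place $u$ and $u'$ in disjoint positions and pad them to a pattern $w$ on some $B_k$. Exchange the two to obtain $w'$. The two constant log-odds cancel, so $L(w\omega,w'\omega)=0$ for every $\omega$.

For large $R$, there is a *marker* pattern on $B_R\setminus B_k$ whose distinct occurrences are always more than $R+k$ apart in the sup norm. To see this, choose the pattern at random from two symbols. For a given nonzero shift of length at most $R+k$, the overlap has at least $(R-k+1)^D-2|B_k|$ sites. The equalities required on the overlap form a forest, so each halves the probability of consistency. A union bound over the shifts proves the claim.

Fix a style symbol $\theta$. At each site $j$ where a marker is centered in $c$ and $s_j=\theta$, exchange $w\leftrightarrow w'$ on $j+B_k$. Leave other patterns unchanged.

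The spacing of markers ensures that these changes are disjoint and destroy no marker. They create none, since a new marker would lie within $R+k$ of a surviving one. The map is therefore an involutive code.

Fix $s$. Each single exchange preserves the law of $c$. By bounded convergence, so does the pointwise limit of their finite compositions. We have thus built a law-preserving recoding of $(c,s)$ whose content output depends on $s$.

Each case contradicts identifiability. ∎

## D Proof of Theorem 3.4

**Proof Outline.** Repeating an edit may now spread it without bound, so the argument of Appendix B fails. Steps 1 and 2 show that leakage of style into content generates a group with a positive quadratic form. Step 3 constructs an injective contraction of that group. Steps 4 and 5 use entropy to show that the leakage vanishes. Step 6 deduces the refinement.

### D.1 Useful Facts

By Feldman and Moore (1977), the relation of an edit system is the orbit relation of a countable group of Borel bijections. There is also an essentially unique function $L$ such that
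$$\mathbb P(\tau E)=\int_E e^{L(x,\tau x)}\,d\mathbb P$$
for every Borel injection $\tau$ with $\tau x\sim x$. It satisfies the chain rule, adds over products and is preserved by isomorphisms. For regular discrete fields it equals the log-odds.

Every discrete field defines an edit system. Indeed, let $\mathbb P^*$ be a mixture, with positive weights, of the images of $\mathbb P$ under all permutations of patterns on finite windows. These permutations preserve $\mathbb P^*$-null sets. The measures $\mathbb P$ and $\mathbb P^*$ are equivalent on $\{d\mathbb P/d\mathbb P^*>0\}$, which has full $\mathbb P$-measure. Restrict $\sim$ to the intersection of the shifts of this set. Independent pairs then give products, and edit-preserving maps give isomorphisms.

The next lemma is a form of the classical fact that zero-entropy factors lie in the tail.

**Lemma D.1.** *Let $x$ be a discrete field and $\mathcal I$ a shift-invariant $\sigma$-field. Let $\eta$ be a discrete field that is a measurable equivariant function of $x$, with $H(\eta_B\mid\mathcal I)=o(|B|)$ along cubes. Then for every finite $I$, the field $\eta$ is determined by $\mathcal I$ and $x_{I^c}$.*

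*Proof.* Let $\Omega_p$ contain each site independently with probability $p$. For a shift-invariant $\sigma$-field $\mathcal G$, the chain rule in a uniformly random order and martingale convergence give the formula of Kieffer (1975):
$$\lim_B\frac{H(x_B\mid\mathcal G)}{|B|}=\int_0^1\mathbb E\,H\big(x_0\mid x_{\Omega_p\setminus\{0\}},\mathcal G\big)\,dp.$$
By the Abramov–Rokhlin formula (Ward and Zhang, 1992), the left sides for $\mathcal I$ and $\mathcal I\vee\sigma(\eta)$ differ by the entropy rate of $\eta$ given $\mathcal I$. That rate is zero.

Hence, for some $p\in(0,1)$ and almost every $\Omega=\Omega_p$, each $x_j$ is independent of $\eta$ given $(x_{\Omega\setminus\{j\}},\mathcal I)$. This remains true almost surely after finitely many sites are added to $\Omega$. By the chain rule, all of $x$ is independent of $\eta$ given $(x_\Omega,\mathcal I)$. Since $\eta$ is a function of $x$, it is determined by $(x_\Omega,\mathcal I)$. With positive probability, $\Omega$ avoids $I$. ∎

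### D.2 Common Refinement

**Theorem D.2.** *Let $c,s$ be regular discrete fields satisfying hypotheses 1 and 2 of Theorem 3.4. If $c\times s$ is isomorphic to a product $y\times z$ of edit systems, then the conclusion of Theorem 3.2 holds for edit systems.*

*Proof.* All identities below hold almost everywhere. Write $x=(c,s)$. For $x',x''\sim x$, let $p(x',x'')$ have the content of $x'$ and the style of $x''$. Let $q(x',x'')$ have the $y$-part of $x'$ and the $z$-part of $x''$. Both points are equivalent to $x$.

**Step 1: Edits as vectors.** An *edit* is a measurable map $\tau$ with $\tau x\sim x$. Put $W(\tau)(x)=L(x,\tau x)$.

Let $V$ be the space of measurable real functions of $x$, modulo those with countably many values. Let $V_c\subset V$ consist of the functions that agree with a function of $c$ on each cell of some countable measurable partition. Define $V_s,V_y,V_z$ likewise.

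We have $V_c\cap V_s=0$. Indeed, by Fubini, on $\{F(c)=F'(s)\}$ the common value is almost surely one of the countably many atoms of $F(c)$. Similarly, $V_y\cap V_z=0$.

Let $P$ project $V_c\oplus V_s$ onto $V_c$, and let $Q$ project $V_y\oplus V_z$ onto $V_y$. Put $\bar P=1-P$ and $\bar Q=1-Q$. The four subspaces are stable under multiplication by indicators and under composition with edits. Hence $P$ and $Q$ commute with these operations.

Log-odds add over both products. The class $\Phi(\tau)$ of $W(\tau)$ therefore lies in both direct sums, and
$$\Phi(p(\tau,\tau'))=P\Phi(\tau)+\bar P\Phi(\tau'),\qquad \Phi(q(\tau,\tau'))=Q\Phi(\tau)+\bar Q\Phi(\tau').$$
Moreover,
$$1_E\Phi(\tau)=1_E\Phi(\tau')\iff\tau=\tau'\text{ on }E.\tag{6}$$
For the forward implication, suppose that the contents of $\tau x$ and $\tau'x$ differ on a part of $E$ of positive measure. On a smaller such part they equal $u\omega$ and $u'\omega$, for fixed $u\ne u'$ on $I$ and $\omega=c_{I^c}$. Applying $P$ shows that $L(u\omega,u'\omega)$ is countably valued there. This contradicts hypothesis 2. Styles are treated in the same way.

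Let $M\subset V$ be the range of $\Phi$. By (6), each $m\in M$ determines an edit $\tau_m$ and a function $W(m)$. Their restrictions to $E$ depend only on $1_Em$. The set $M$ contains $0$ and is closed under $Pm+\bar Pm'$ and $Qm+\bar Qm'$. We also have
$$W(m)=W(Pm)+W(\bar Pm)=W(Qm)+W(\bar Qm),\tag{7}$$
$$\Phi(\tau_m\circ\tau_{m'})=m'+m\circ\tau_{m'}.\tag{8}$$

**Step 2: A positive quadratic form.** Let $\Lambda=\{t:M+t=M\}$. This group lies in $M$ and is stable under $P$ and $Q$. For $t\in\Lambda$ and $m\in M$, define the measurable function
$$\langle t,m\rangle=W(t)+W(m)-W(m+t).$$
By (7),
$$\langle t,Pm+\bar Pm'\rangle=\langle Pt,m\rangle+\langle\bar Pt,m'\rangle,\tag{9}$$
and likewise for $Q$.

Let $\Lambda_0$ consist of those $t\in\Lambda$ for which $\langle t',m+t\rangle-\langle t',m\rangle$ is independent of $m$, for every $t'\in\Lambda$. This is a group, and by (9) it is stable under $P$ and $Q$. On $\Lambda_0$ the form is symmetric and biadditive, and $P,Q$ are self-adjoint.

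We claim that $t=PQ\beta$ lies in $\Lambda_0$ for every $\beta\in\bar PM$. Take $m\in M$ and put $m_0=Pm$. Then $m_0+\beta$, $m_0+Q\beta$ and $m_0+\bar Q\beta$ lie in $M$. So do
$$m+t=P(m_0+Q\beta)+\bar Pm,\qquad m-t=P(m_0+\bar Q\beta)+\bar Pm.$$
Thus $t\in\Lambda$. Three applications of (9) give
$$\begin{aligned}\langle t',m+t\rangle-\langle t',m\rangle&=\langle Pt',m_0+Q\beta\rangle-\langle Pt',m_0\rangle\\&=\langle QPt',m_0+\beta\rangle-\langle QPt',m_0\rangle=\langle QPt',\beta\rangle,\end{aligned}$$
which proves the claim.

Now define
$$\Gamma=\{t\in\Lambda_0:\ Pt=t,\ \ t\circ\tau_m=t\text{ for all }m\in PM\}.$$
This group is stable under $PQ$. If $\beta$ permutes the style patterns on a fixed window, then $W(\beta)$ is a function of $s$, and hence $PQ\beta\in\Gamma$.

By (8), $\tau_t\circ\tau_{t'}=\tau_{t+t'}$ on $\Gamma$. Each $\tau_t$ is therefore a bijection, and $\mathbb Ee^{W(t)}=1$. The function $\ell(t)=W(t)+\frac12\langle t,t\rangle$ is additive in $t$. Thus
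$$\mathbb E\exp\big(k\ell(t)-\tfrac12k^2\langle t,t\rangle\big)=1\qquad(k\in\mathbb Z).$$
Let $k\to\pm\infty$ and apply Fatou's lemma. We find that $\langle t,t\rangle\ge0$, and that $W(t)=0$ wherever $\langle t,t\rangle=0$. With (6), this gives
$$\langle t,t\rangle\ge0,\qquad\{\langle t,t\rangle=0\}=\{\tau_tx=x\}.\tag{10}$$

Exchanging the roles of $c$ and $s$ proves (10) for $t=\bar PQm$ when $m$ permutes the content patterns on a fixed window. Every $m\in PM$ agrees piecewise with such permutations. By (6), statement (10) therefore holds for every element of $\bar PQPM$.

**Step 3: An injective contraction.** On $\Gamma$, put $U=PQ\bar PQ=PQ-(PQ)^2$. This operator is self-adjoint, and
$$\langle t,Ut\rangle=\langle\bar PQt,\bar PQt\rangle\ge0,$$
$$\langle t,t\rangle-4\langle t,Ut\rangle=\langle t-2PQt,\ t-2PQt\rangle\ge0.$$
Cauchy–Schwarz for the form $\langle\cdot,U\cdot\rangle$ now gives
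$$\langle Ut,Ut\rangle\le\langle t,t\rangle/16.\tag{11}$$

Fix a permutation of the style alphabet. Let $\beta_j$ apply it at site $j$, and put $t_j=PQ\beta_j\in\Gamma$. The $t_j$ are shifts of one another. For every finite integer combination $t$ of them,
$$\{\langle U^kt,U^kt\rangle=0\}=\{\langle t,t\rangle=0\}\qquad(k\ge1).\tag{12}$$

One inclusion follows from (11). For the other, work first on the set where $\langle Ut,Ut\rangle=0$. There $\langle t,Ut\rangle=0$, so $\bar PQt$ vanishes by (10). Then (9) gives $\langle t,t_j\rangle=\langle\bar PQt,\beta_j\rangle=0$ for all $j$, and so $\langle t,t\rangle=0$. Higher powers follow inductively from $\langle U^kt,U^kt\rangle=\langle U^{k-1}t,U^{k+1}t\rangle$.

**Step 4: A finite alphabet forces small rank.** For $t,t'\in\Gamma$, the chain rule gives $W(t)\circ\tau_{t'}=W(t)-\langle t,t'\rangle$. Hence the values of the form on $\Gamma$ are unchanged by the action of $\Gamma$, and
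$$\ell(t)\circ\tau_{t'}=\ell(t)-\langle t,t'\rangle.\tag{13}$$

Let $\mathcal I$ be generated by all $\langle t_i,t_j\rangle$. For a cube $B$, let $K\subset\mathbb Z^B$ be the random group of vectors $(n_j)$ for which $\sum n_jt_j$ has zero norm. Choose greedily a maximal set $J\subset B$ that supports no nonzero vector of $K$. Both are $\mathcal I$-measurable, and $|J|=|B|-\operatorname{rank}K$. We claim that
$$\mathbb E|J|=o(|B|).\tag{14}$$

For integers $k,R$, let the *$j$-class* of $x$ consist of the points $\tau_{nU^kt_j}x$, $n\in\mathbb Z$, that agree with $x$ off $j+B_R$. These are the classes of a finite equivalence relation. Resampling $x$ within its class, with probabilities proportional to $e^{L(x,\cdot)}$, preserves $\mathbb P$. Let $\varphi_j(x)$ be the entropy of this resampling.

Where $\langle t_j,t_j\rangle>0$, the points are distinct by (10) and (12). As $R\to\infty$, the resampling law tends to the law on $\mathbb Z$ with weights
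$$\exp\big(n\ell(U^kt_j)-n^2v/2\big),\qquad v=\langle U^kt_j,U^kt_j\rangle.$$
Its largest atom tends to zero with $v$, uniformly in the linear coefficient. Fix $G,\epsilon>0$. By (11) and stationarity, we can choose $k$ and then $R$ so that
$$\mathbb P\big(\langle t_j,t_j\rangle>0,\ \varphi_j<G\big)\le\epsilon\qquad\text{for all }j.$$

Start from a sample $x$ and visit the sites of $B$ in a fixed order. At each $j\in J$, resample within the current $j$-class. The set $J$ is unchanged by these moves, so every step preserves $\mathbb P$.

The final point is $x'=\tau_{U^k\sum_{j\in J}n_jt_j}x$. By (10), (12) and the choice of $J$, the pair $(x,x')$ determines all $n_j$. Since $j\in J$ implies $\langle t_j,t_j\rangle>0$, the chain rule gives
$$H(x'\mid x)=\sum_{j\in B}\mathbb E[1_{j\in J}\,\varphi_j]\ge G\,(\mathbb E|J|-\epsilon|B|).$$
But $x'$ agrees with $x$ off $B+B_R$. So $H(x'\mid x)\le|B+B_R|\log|A|$, where $A$ is the alphabet of $x$. Thus
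$$\limsup_B\frac{\mathbb E|J|}{|B|}\le\epsilon+\frac{\log|A|}{G},$$
which proves (14).

**Step 5: The leakage vanishes.** Fix a rational $\theta$, and let $\eta_j=1\{\ell(t_j)>\theta\}$. The vector $(\ell(t_j))_{j\in B}$ lies in $K^\perp$, an $\mathcal I$-measurable space of dimension $|J|$. Thresholding such a space produces at most $\sum_{i\le|J|}\binom{|B|}{i}$ patterns (Wenocur and Dudley, 1981). By (14), $H(\eta_B\mid\mathcal I)=o(|B|)$.

The map $\tau_{t_0}$ changes finitely many sites and fixes $\mathcal I$. By Lemma D.1, it fixes $\eta_0$. Since $\theta$ was arbitrary, it fixes $\ell(t_0)$. Equations (13) and (10) give $t_0=0$.

Thus $PQ\beta=0$ for every single-site style permutation $\beta$. Every style edit is piecewise a finite composition of these, so (8) gives $PQ\bar P=0$ on $M$. By symmetry, $\bar PQP=0$. Hence $PQ=QP$. Within almost every class, $q$ therefore acts separately on contents and on styles.

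**Step 6: The refinement.** For $\tilde c\sim c$, consider whether $(c,s)$ and $(\tilde c,s)$ have the same $y$-part. By Step 5, the answer is unaffected by finite edits of $s$. By tail triviality, it does not depend on $s$. Let $\mathcal A\subset\sigma(c)$ consist of the events invariant under these $y$-preserving content edits. Define $\mathcal B\subset\sigma(c)$ using $z$-preserving edits, and define $\mathcal A',\mathcal B'\subset\sigma(s)$ likewise.

By Step 5, the content part of any $y$-preserving edit is itself $y$-preserving. Events in $\mathcal A$ are thus invariant under all edits of $z$. The relation on $z$ has only trivial invariant events, because the relation on $c\times s$ does. Hence $\mathcal A\subset\sigma(y)$. Similarly, $\mathcal A'\subset\sigma(y)$ and $\mathcal B,\mathcal B'\subset\sigma(z)$. The four $\sigma$-fields are therefore independent.

By the definition of $\mathcal A$ and Fubini, $y$ is measurable with respect to $\mathcal A\vee\sigma(s)$. Likewise, $z$ is measurable with respect to $\mathcal B\vee\sigma(s)$. Since $(y,z)$ determines $c$, and $c$ is independent of $s$, we get $\sigma(c)=\mathcal A\vee\mathcal B$. In the same way, $\sigma(s)=\mathcal A'\vee\mathcal B'$. Independence of $y$ and $z$ then gives $\sigma(y)=\mathcal A\vee\mathcal A'$ and $\sigma(z)=\mathcal B\vee\mathcal B'$.

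Write $x=(a,b,a',b')$ for the corresponding equivariant coordinates. Mixing with $p$ and $q$ shows that each class is a product of four sets of coordinate values. The set of values for $a$ is a function of $c=(a,b)$ and also of $y=(a,a')$. By independence, it is a function of $a$ alone. The other coordinates behave in the same way. Thus the four coordinates are edit systems whose product is $c\times s$. ∎

### D.3 Completion of the Proof

Repeat Appendix C.1 with Theorem D.2 in place of Theorem 3.2. At every feasible point, $y$ is isomorphic to $a_n(c)$, and $z_n$ is isomorphic to $(b_n(c),s^{(n)})$. The entropy of $z_n$ exceeds that of $s^{(n)}$ by the entropy of $b_n$.

If $b_n$ has zero entropy, Lemma D.1 with trivial $\mathcal I$ shows that its events are unaffected by finite edits of $c$. It is then trivial. Since the encoders $g_n^{-1}$ are feasible, they are optimal, and every solution has all $b_n$ trivial. ∎

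## E Proof of Theorem 4.1

Take an $(r,\varepsilon)$-accurate fit, and define $q$ and $\Sigma$ from $h=f\circ g$. Lemma B.1 shows that the content of $q(x,x')$ depends only on contents.

Let $w,\tilde w$ agree off $B_r$ and have the same $z$-part. For any $v$ that agrees with $w$ on $B_{7r}$, the point $\tilde v=\tilde w*v$ has the same $z$-part as $v$. Hence $\Sigma$ fixes $(v,v)$ and $(\tilde v,v)$.

The fitted content law is shared, so $\Sigma$ carries $\hat{\mathbb P}_m\times\hat{\mathbb P}_n$ to $\hat{\mathbb P}_n\times\hat{\mathbb P}_m$. Lemma A.1 gives $\hat L_m(v,\tilde v)=\hat L_n(v,\tilde v)$. The true log-odds thus differ by at most $2\varepsilon<\eta_{\rm S}$, and their content parts cancel. It follows that $w$ and $\tilde w$ have the same style.

Changing one site of $x$ therefore never changes the style of $q(x,x')$. By locality, that style equals the style of $q(x',x')=x'$. As in (5), $y$ is a recoding of some $a(c)$, and $z$ is a recoding of some $(b(c),s)$.

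The true model is an admissible fit. By Lemma A.2, $b$ is trivial at every minimizer. ∎

## F Proof of Proposition 6.1

Consider finite edits with increments $\delta$ and $\delta'$. Translate the second by a large vector $n$. Their *interaction* is the change that the second causes in the log-odds of the first. With the sign absorbed in $\kappa$, it equals
$$F_{\delta,\delta'}(n)=\kappa\sum_kR_k\|n+k\|_2^{-\alpha},\qquad R_k=\sum_j\langle\delta_j,\delta'_{j+k}\rangle.$$

At infinity, $F$ has a convergent expansion in homogeneous terms of degrees $-\alpha-i$, for integers $i\ge0$. Along a lattice ray $pn$, it is therefore eventually zero or asymptotic to $Cp^{-\alpha-i}$ with $C\ne0$.

If $R\ne0$, the second alternative holds on some ray. Otherwise, every homogeneous term would vanish. Analytic continuation would then contradict the blow-up of $F$ at an outermost point $-k$ with $R_k\ne0$.

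**(a)** Given $\delta\ne0$, take a single-site increment $\delta'$ equal to a nonzero $\delta_j$. Then $R\ne0$, so the log-odds of $\delta$ depend on arbitrarily distant sites. This proves (C1).

Suppose that two of the fields share a nontrivial component $e$. Exchanging its two copies is a law-preserving recoding of their product. Choose constant configurations $o,o'$ with the same $e$-part.

Finite edits of $o$ are dense, so one of them changes $e$. Restoring the complementary component gives a finite edit $o+\delta$ that changes only $e$. The exchange sends $(o+\delta,o')$ to some $(o,o'+\delta')$.

By Lemma A.1, $F_{\delta,\delta}(n)$ in the first field equals $F_{\delta',\delta'}(n)$ in the second for all large $n$. The first has $R_0>0$, and the exponents differ by a non-integer. This is impossible, which proves (C2) and (C3).

**(b)** The variable $L(u\omega,u'\omega)$ is a local function plus $\sum_jw_j(\omega_j)$. Here $w_j\to0$, and infinitely many $w_j$ are nonconstant by (a). Choose $k$ distant sites where the nonzero oscillations decrease so quickly that the sum of these $k$ terms determines each term. Single-site conditional probabilities are at least some $\lambda>0$. Conditioning on all other sites shows that every atom has mass at most $(1-\lambda)^k$. Let $k\to\infty$.

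Suppose that two fields share a nontrivial edit-system component $e$. Couple them so that they have the same $e$-part and independent complements. By tail triviality, $e$ has a nonidentity edit $\tau$. There is an event $E$ of positive probability on which $\tau$ has fixed increments $\delta\ne0$ and $\delta'$ in the two fields.

Choose a ray $pn$ on which $F_{\delta,\delta}$ is not eventually zero. By the mean ergodic theorem, the intersection of $E$ with its shift by $pn$ has probability bounded below for infinitely many $p$.

In each field, approximate the event specifying the increment of $\tau$ by a local event. Adding a distant translate of a fixed increment has bounded log-odds. It therefore changes the increment of $\tau$ with probability tending to zero.

For infinitely many $p$, the interaction of $\tau$ with its shift thus equals both $F_{\delta,\delta}(pn)$ and $F_{\delta',\delta'}(pn)$ with positive probability. This gives the same contradiction as in (a).

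**(c)** Let $\Theta$ be a law-preserving recoding of $c$. A single-site increment $\delta\ne0$, in any local environment, has a finitely supported image increment. Represent that image by a Laurent polynomial $\delta^\Theta(\zeta)$.

Place two environments far apart. Lemma A.1 and the first part of this proof show that $\Theta$ preserves the coefficients $R_k$. Hence
$$\delta^\Theta(\zeta^{-1})\,\delta'^\Theta(\zeta)=\delta\delta'.$$
Invertible Laurent polynomials are monomials. So $\delta^\Theta=\pm\delta\zeta^k$, with the same sign and the same $k$ for all increments and environments.

By density of finite edits of a constant configuration, $\Theta$ is a shift followed by a symbol map $\xi\mapsto\pm\xi+\xi_0$ that preserves the alphabet. The minus sign would be a reflection symmetry. With the plus sign, compactness forces $\xi_0=0$. ∎
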